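# LIMITS OF LOGICAL FRAMEWORKS FOR GNNS: SUM AGGREGATION WITH READOUT ADMITS NO EFFECTIVE COMPLETE FIRST-ORDER LOGIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first-order node properties expressible by message passing neural networks (MPNNs) are exactly those of graded modal logic. A similar description has been sought for networks with global readout, and proposed for arbitrary aggregate-combine architectures. We prove that no effective description of this kind exists. Consider any model that is bounded by some Weisfeiler-Lehman test and contains the fixed-depth ReLU MPNNs with sum aggregation, sum readout and label-dependent weights. Over a sufficiently large finite label set, no recursively enumerable set of first-order sentences defines exactly the first-order properties of that model. We also prove a dichotomy for node-level architectures with quantifier-free neighborhoods that dominate MPNNs and are either local or able to count the nodes. Such an architecture is exactly as expressive as MPNNs, or, given enough labels, it has no recursively enumerable complete first-order logic.

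## 1 INTRODUCTION

Logic gives a readable account of what a graph neural network (GNN) can compute. The model result is due to Barceló et al. (2020): a first-order node property is expressible by an MPNN if and only if it is definable in graded modal logic. They asked whether two-variable counting logic plays the same role for networks with global readout (ACR-GNNs).

Xu (2025) proposed a framework for all architectures at once. It reads a grammar of formulas off the aggregation and combination steps of a network. One clause of its main theorem asserts that this grammar yields every first-order property the architecture captures.

Hauke & Wałęga (2026) answered the question of Barceló et al. negatively, so that clause cannot hold in general. Their example shows that one candidate logic is too small. It leaves open whether a richer grammar would succeed, and later work has found exact logics under restrictions on degree or aggregation (Funk & Kojelis, 2026). We therefore ask which architectures have a complete first-order logic at all.

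**Contributions.** We show that no choice of grammar succeeds. Given enough labels, no model between sum-aggregation MPNNs with readout and a fixed Weisfeiler-Lehman (WL) level has a recursively enumerable complete first-order logic (Theorem 4). For ACR-GNNs with arbitrary functions, this holds even on unlabeled graphs. We then classify the node-level architectures with quantifier-free neighborhoods that dominate MPNNs and are local or count the nodes (Theorem 6). Among them, any gain over MPNNs rules out such a logic. Of the eight models analyzed by Xu (2025), only the node-level MPNN has one.

## 2 BACKGROUND

**Notations and definitions.** We write $[n]=\{1,\dots,n\}$ and use $\{\{\cdot\}\}$ for multisets. Graphs are finite, nonempty, simple and undirected. Each node has one label from a finite set $\Lambda$. The atomic type $\mathbf{atp}(\mathbf u)$ of a tuple records its labels, equalities and edges. A *classifier* is an isomorphism-invariant Boolean function of a graph, or of a graph and a tuple of nodes.

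**First-order logic.** Formulas use the edge relation $E$, equality and the labels. Two formulas are *equivalent* if they agree on all finite graphs. The quantifiers $\exists^{\ge N}$ are first-order abbreviations. The formulas with these quantifiers and at most $k$ variables form $C^k$. A family of classifiers is *$C^k$-bounded* if none of its members separates two $C^k$-equivalent inputs. This is the same as being bounded by the corresponding WL test (Cai et al., 1992).

The *bijective $k$-pebble game* is played on two graphs. In each round, Spoiler picks up one of $k$ pebble pairs, Duplicator names a bijection between the node sets, and Spoiler puts the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism.

**Proposition 1** (Hella, 1996). *Two graphs, possibly with initially pebbled tuples, are $C^k$-equivalent iff Duplicator wins this game.*

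**Graph neural networks.** Let $\mathrm{wl}^0(x)$ be the label of $x$, and let
$$\mathrm{wl}^{l+1}(x)=\big(\mathrm{wl}^l(x),\{\{\mathrm{wl}^l(y)\mid E(x,y)\}\}\big).$$
MPNNs with arbitrary aggregation and combination functions capture exactly the classifiers that are functions of some $\mathrm{wl}^l(x)$. ACR-GNNs may also aggregate over all nodes in each layer. *Graded modal logic* is generated from the labels by Boolean operations and $\exists^{\ge N}y\,(E(x,y)\wedge\varphi(y))$.

**Proposition 2** (Barceló et al., 2020, Theorem 4.2). *A first-order node classifier is captured by an MPNN iff it is equivalent to a formula of graded modal logic.*

Our graph-level result needs only a weak kind of network. A *simple network* with $L$ layers starts from one-hot labels, computes
$$h^{l+1}(x)=\mathrm{MLP}_{l,\,\mathrm{label}(x)}\Big(h^l(x),\sum_{y:E(x,y)}h^l(y)\Big),$$
and accepts the graph iff $\mathrm{MLP}\big(\sum_x h^L(x)\big)>0$. All MLPs use ReLU and rational weights.

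## 3 COMPLETE LOGICS FOR GRAPH NEURAL NETWORKS

A family $\mathcal X$ of classifiers *captures* a formula if one of its members agrees with that formula on all graphs.

**Definition 3.** An *effective complete logic* for $\mathcal X$ is a recursively enumerable (r.e.) set $\Phi$ of first-order formulas such that:

- $\mathcal X$ captures every member of $\Phi$;
- every first-order formula captured by $\mathcal X$ is equivalent to a member of $\Phi$.

Every grammar generates an r.e. set. So does every language with a decidable syntax, after a computable translation into first-order logic. We do not require an algorithm that finds the equivalent member of $\Phi$, or one that finds the network for a formula. By Proposition 2, graded modal logic is an effective complete logic for node-level MPNNs.

## 4 GENERAL AGGREGATE-COMBINE NETWORKS

We use the general aggregate-combine networks (GACNNs) of Xu (2025), with quantifier-free neighborhoods. An *architecture* $\mathcal A$ has finitely many channels $\chi_i$, each defined on tuples of a fixed length. Each channel has one update rule, of the form
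$$\chi_i(\mathbf u)\leftarrow\mathrm{COM}\big(\chi_j(\mathbf u'),\chi_{j'}(\mathbf u'')\big)
\quad\text{or}\quad
\chi_i(\mathbf u)\leftarrow\mathrm{AGG}\{\{\chi_j(\mathbf v)\mid\gamma_i(\mathbf u,\mathbf v)\}\}.$$
Here $\mathbf u',\mathbf u''$ consist of entries of $\mathbf u$, and $\gamma_i$ is any quantifier-free formula in $E$ and $=$.

Every channel starts with $\mathbf{atp}(\mathbf u)$. A layer applies all the rules and retains the previous values. Taking COM and AGG to be injective gives the *$L$-layer color* of each channel. One channel is the output. Since COM and AGG are arbitrary, $\mathcal A$ captures exactly the classifiers that are functions of its $L$-layer output color for some $L$.

For an architecture with node-level output we use three terms, each required over every finite label set:

- $\mathcal A$ *dominates MPNNs* if each $\mathrm{wl}^l(x)$ is determined by the output color at some depth.
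- $\mathcal A$ is *local* if, at each depth, the output color at $x$ depends only on the subgraph induced by a ball of some fixed radius around $x$.
- $\mathcal A$ *counts the nodes* if the output color at some depth determines the number of nodes.

**Example.** An MPNN that also aggregates over the triangles through $x$ is local. An architecture whose output receives an aggregation over all nodes counts the nodes.

## 5 ON THE NONEXISTENCE OF EFFECTIVE COMPLETE LOGICS

### 5.1 NETWORKS WITH READOUT

**Theorem 4.** *There is a constant $L_0$ such that the following holds for every $k\ge2$ and every finite label set that is large enough in terms of $k$. If a $C^k$-bounded family of graph classifiers contains all simple networks with $L_0$ layers, then it has no effective complete logic.*

It would not be enough to show that being captured is undecidable, since an undecidable set of formulas can have a decidable set of representatives. We need a test that every representative of a given property must pass. The next proposition provides one.

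Its label set is split into two *sides*. A graph over these labels is *proper* if it has no isolated node and every edge joins the two sides.

**Proposition 5.** *There are a constant $L_0$ and a set $U\subseteq\mathbb N$ that is not r.e. with the following property. For each $k\ge2$ there are a finite label set $\Lambda_k$, first-order sentences $\psi_s$ $(s\in\mathbb N)$, and a decidable relation "$\varphi$ passes test $s$", such that:*

1. *Every sentence that agrees with $\psi_s$ on proper graphs passes test $s$.*
2. *If $s\in U$, a simple network with $L_0$ layers captures $\psi_s$, over any finite label set containing $\Lambda_k$.*
3. *If $s\notin U$, every sentence that passes test $s$ separates two $C^k$-equivalent proper graphs.*

*Remark.* The sentence $\psi_s$ says that a Cai–Fürer–Immerman (CFI) gadget is untwisted, and that certain tokens are distributed between the two nodes of each of its symmetric pairs. If a fixed machine runs forever on input $s$, the number of tokens at each pair is forced to be odd. The pairs are then unbalanced, so a network can tell their nodes apart and read the twist. If the machine halts, the pairs can be balanced and the twist is hidden from $C^k$. A first-order sentence cannot see the parity of a large set of interchangeable tokens. We can therefore test it on graphs that contain no record of whether the machine halts.

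### 5.2 A DICHOTOMY FOR GACNNS

**Theorem 6.** *Let $\mathcal A$ be an architecture as in Section 4 with node-level output. Suppose that it dominates MPNNs, and that it is local or counts the nodes. Then exactly one of the following holds.*

1. *Over every finite label set, $\mathcal A$ captures the same classifiers as MPNNs, and graded modal logic is an effective complete logic for it.*
2. *Over every sufficiently large finite label set, $\mathcal A$ has no effective complete logic.*

The local case is the less expected one, because no readout is available. We show that any gain over MPNNs lets the architecture count a pattern with a cycle. This count can certify that a nearby set of nodes is closed under certain edges. Aggregation over that set then acts as a readout.

## 6 IMPLICATIONS

### 6.1 REGARDING EXISTING GNN MODELS

**Corollary 7.** *Allow arbitrary aggregation and combination functions.*

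1. *ACR-GNNs and graph-level MPNNs have no effective complete logic, even on unlabeled graphs.*
2. *Over sufficiently large label sets, the same holds for Subgraph GNNs (weak and strong), NBFNet, Local 2-GNN, 2-FGNN, SEAL and 2-GNN, as defined by Xu (2025).*

### 6.2 STRUCTURAL AWARENESS OF GNNS

A common way to strengthen an MPNN is to let it inspect a fixed substructure. A single cyclic substructure already has the same consequence.

**Corollary 8.** *Let $F$ be a connected rooted graph with a cycle. Extend the MPNN architecture by one aggregation of the atomic types of the copies of $F$ rooted at $x$. Over sufficiently large label sets, the result has no effective complete logic.*

### 6.3 THE ROLE OF EFFECTIVENESS

"R.e." cannot be replaced by "co-r.e." in Theorem 6. Take all formulas $\varphi$ whose value is determined by the output color at depth $|\varphi|$, the length of $\varphi$. This set is co-r.e., since failure is witnessed by two finite graphs. After padding, it contains every captured formula. Thus the absence of an effective syntax is exactly what the theorems establish.

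## 7 LIMITATION AND CONCLUSION

**Limitation.** Our graphs have unbounded degree, and our networks use unbounded sums. Simple networks have label-dependent weights, and we do not treat the version with shared weights. The results concern fragments of first-order logic. They do not affect logical descriptions of separation power, or characterizations by logics with arithmetic.

The hypothesis "local or counts the nodes" in Theorem 6 cannot be dropped. Extend an MPNN by the multiset $t(G)$ of all labeled triangles of $G$, and let $\varphi$ be a captured formula of quantifier rank $q$. For a fixed multiset $t$, let $\varphi_t(x)$ evaluate $\varphi$ at a copy of $x$ in the disjoint union of the bipartite double cover of $G$ and the triangles $t$. Then $\varphi_t$ is first-order and captured by an MPNN. Moreover, $\varphi$ agrees with $\varphi_{t(G)}$ on $G$, and multiplicities in $t$ matter only up to $q$. So Boolean combinations of graded modal formulas and thresholds on triangle counts form an effective complete logic.

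**Conclusion.** Among the architectures of Theorem 6, the characterization of Barceló et al. cannot be extended to any more expressive model. A framework that covers those models must give up effectiveness, first-order completeness, or arbitrary input graphs.

## A RELATED WORKS

**Logical expressivity of GNNs.** Proposition 2 rests on the counting bisimulation theorem of Otto (2019). Hauke & Wałęga (2026) observed that ACR-GNNs recognize linear orders through degrees. Funk & Kojelis (2026) obtained separations with sum aggregation, and exact logics for bounded degree or bounded local aggregation. We use the idea of these two papers, that degree counts can certify an order. They refute a particular logic, whereas Theorem 4 excludes every r.e. fragment.

**Substructure GNNs.** Luo & Virtema (2026) and ten Cate et al. (2026) give logics for networks that aggregate over patterns. The latter express local transitivity by comparing a path count with a triangle count. Condition (F2) below uses the same device.

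**Effective syntax.** Stolboushkin & Taitslin (1999) used a decidable theory to rule out an effective syntax for finite database queries. Our reduction follows that general plan. We also use Conway's (1972) coding of counter machines and the gadget of Cai et al. (1992). Lemma 13 is a standard moment argument, in the style of Dvořák (2010) and Geerts & Reutter (2022).

## B PROOF

### B.1 PROOF OF THEOREM 4

We prove a slightly more general statement for later use. An *encoding* is a map $W$ from proper graphs to graphs, or to rooted graphs, with two properties:

- $W$ preserves $C^k$-equivalence.
- From any formula $\varphi$ one can compute a sentence $\varphi^-$ such that $G\models\varphi^-$ iff $W(G)\models\varphi$, for all proper $G$.

**Lemma 9.** *Let $\mathcal X$ be $C^k$-bounded and let $W$ be an encoding. Suppose that for each $s\in U$, the family $\mathcal X$ captures a formula that holds in $W(G)$ exactly when $G\models\psi_s$. Then $\mathcal X$ has no effective complete logic.*

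*Proof.* Suppose $\Phi$ is one. If $s\in U$, completeness and Proposition 5(1) give $\varphi\in\Phi$ such that $\varphi^-$ passes test $s$. If $s\notin U$, there is no such $\varphi$: by Proposition 5(3) it would separate two $C^k$-equivalent inputs, although $\mathcal X$ captures it. Hence
$$U=\{s\mid \varphi^-\text{ passes test }s\text{ for some }\varphi\in\Phi\}.$$
This set is r.e., a contradiction. ∎

Theorem 4 follows by taking $W$ to be the identity and using Proposition 5(2). ∎

### B.2 PROOF OF PROPOSITION 5

**The machine.** Fix a deterministic two-counter machine whose halting problem on inputs $(s,0)$ is undecidable (Minsky, 1967). Let $U$ be the set of $s$ on which it runs forever. Its complement is r.e., so $U$ is not.

Give the states distinct primes $p_z>5$. Code state $z$ with counters $\alpha,\beta$ at time $t$ by $p_z2^\alpha3^\beta5^t$, and put $m=30\prod_zp_z$. The residue modulo $m$ determines the state and both zero tests.

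Let $R\subseteq\mathbb Z_m$ consist of the residues divisible by exactly one $p_z$, where $z$ is not a halting state. For $\rho\in R$, the instruction selected by $\rho$ multiplies the code by a fixed positive rational $c_\rho$. Define
$$g(i)=c_\rho i\qquad\text{for } i\ge1,\ i\equiv\rho\in R,$$
and leave $g$ undefined elsewhere. The instruction divides only by primes known to divide $i$, so $g(i)$ is an integer. Hence $c_\rho m$ is an integer too. Each application of $g$ raises the exponent of $5$, so $g$ has no cycles. Let $i_s$ be the code of the initial configuration on input $s$.

For $n\ge i_s$, let $\Gamma_n$ be the directed graph on $[n]$ with arcs $i\to g(i)$ whenever $g(i)\le n$. Each weak component has exactly one sink. Say that $i\in[n]$ *overflows* if $g(i)$ is defined and exceeds $n$. Only sinks can overflow. Therefore:

- If $s\in U$, then for every $n\ge i_s$ the path from $i_s$ ends at an overflowing number.
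- If $s\notin U$, then for large $n$ no number in the component of $i_s$ overflows.

**The labels.** Let $K$ be the complete graph on $k+1$ vertices. The following labels define *elements*:

- an *index* label for each residue in $\mathbb Z_m$;
- an *$e$-token* label and an *$e$-port* label for each edge $e$ of $K$;
- a *$v$-node* label for each vertex $v$ of $K$.

There are also labels *marker* and *link*.

We represent partial functions on elements by arrows. An *$f$-arrow* from $u$ to $u'$ is a walk $u,w_1,w_2,w_3,u'$ whose inner nodes have degree two and labels $f^1,f^2,f^3$. We allow $u=u'$. The function names and their sorts are as follows.

| Name | From | To |
|---|---|---|
| $\mathrm{succ}$, $\mathrm{last}$ | index | index |
| $g_\rho$ for $\rho\in R$ | index, or $e$-token | index, or $e$-token, respectively |
| $\mathrm{at}$ | token | index |
| $\mathrm{to}$ | $e$-token | $e$-port |
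| $\mathrm{port}_e$ | $v$-node with $v\in e$ | $e$-port |

These labels form $\Lambda_k$, which does not depend on $s$. Element labels and the labels $f^2$ form one side. The remaining labels form the other.

**The sentence.** Let $\psi_s$ state the following seven conditions.

- **(A1)** All labels are in $\Lambda_k$. Every node labeled $f^j$ is an inner node of an $f$-arrow of the stated sort. Every other edge joins a marker to an index or a link to an element. Each link has exactly two neighbors, which are tokens of one label or ports of one label. An element has at most one adjacent link, at most one outgoing arrow of each name, and at most one incoming arrow of each of the names $\mathrm{succ}$ and $g_\rho$. The functions $\mathrm{last}$, $\mathrm{at}$ and $\mathrm{port}_e$ are total on their sorts.
- **(A2)** The indices form one succ-path $a_1,\dots,a_n$ with $n\ge i_s$. The index $a_i$ has residue $i \bmod m$, and $\mathrm{last}(a_i)=a_n$. The sets $M_i$ of markers adjacent to $a_i$ satisfy $|M_i|=i$ and $M_1\subset\dots\subset M_n$.
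- **(A3)** $g_\rho(a_i)$ is defined iff $i\equiv\rho$ and $g(i)\le n$. In that case it equals $a_{g(i)}$.
- **(A4)** A token $t$ has an outgoing $g_\rho$-arrow iff $\mathrm{at}(t)$ has one, and likewise for incoming $g_\rho$-arrows. Whenever defined, $\mathrm{at}(g_\rho(t))=g_\rho(\mathrm{at}(t))$.
- **(A5)** Linked tokens are at the same index. If $i$ overflows, then for each $e$ exactly one $e$-token at $a_i$ has no link.
- **(A6)** For each $e$ there are exactly two $e$-ports, and they are linked. The value $\mathrm{to}(t)$ is defined iff $\mathrm{at}(t)=a_{i_s}$.
- **(A7)** One can choose an $e$-port for every $e$ so that, for every $v$, some $v$-node points only to chosen ports.

**Lemma 10.** *The conjunction $\psi_s$ is first-order.*

*Proof.* For (A2), require exactly one index without a predecessor, with one marker and residue $1$. Require that succ increments the residue and enlarges the marker set by exactly one marker. This excludes succ-cycles, so the indices form one path. The conditions on last and on $n$ are then immediate.

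For (A3), fix $\rho$ and forbid outgoing $g_\rho$-arrows at indices of other residues. Prescribe $g_\rho$ at the first index of residue $\rho$, whose position is a constant. Then require
$$g_\rho(\mathrm{succ}^m(a))=\mathrm{succ}^{c_\rho m}(g_\rho(a))$$
whenever $a$ has residue $\rho$ and $\mathrm{succ}^m(a)$ exists. Here the two sides must be both undefined or equal. By induction along the path, this is equivalent to (A3).

An index now overflows iff its residue $\rho$ is in $R$ and it has no outgoing $g_\rho$-arrow. The other conditions are first-order as written, because $K$ and $i_s$ are fixed. ∎

**Lemma 11.** *If $s\in U$, a simple network captures $\psi_s$. Its number of layers is independent of $s$ and $k$.*

*Proof.* ReLU MLPs can test linear equations and inequalities on integers and evaluate Boolean functions. With label-dependent weights, a value can be passed along an arrow in four layers, using a separate coordinate for each inner label. Each local check produces a $0/1$ error flag, and the readout tests that the flags sum to zero. Thus each check may assume that the earlier ones succeed.

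Condition (A1) needs only neighbor counts and labels passed along single arrows.

For (A2), let the *rank* $r(a)$ be the number of markers adjacent to $a$. Check that exactly one index has no predecessor, that it has rank $1$, and that succ increments the rank. The indices then form a path with $r(a_i)=i$. Check the residues as in Lemma 10. Check also that $\mathrm{last}(a)$ has no successor and has rank at least $i_s$. For nestedness, observe that
$$\sum_{w\text{ marker}}\deg(w)^2=\sum_{i,j}|M_i\cap M_j|\le\sum_{i,j}\min(i,j)=\sum_i r(a_i)^2.$$
Equality holds iff the sets $M_i$ are nested. Each outer sum is obtained by one further aggregation across the marker edges, followed by the readout.

Two indices are equal iff their ranks are equal, and every index obtains $n$ through last. So (A3)–(A6) reduce to neighbor counts, global label counts, and linear tests on values passed along a bounded number of arrows and links. For example, a link returns the sum of the index ranks of its two tokens, and each token compares this sum with twice its own index rank.

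It remains to evaluate (A7), assuming (A1)–(A6). If $i\equiv\rho$ and $g(i)\le n$, then $g_\rho$ is a bijection from the $e$-tokens at $a_i$ to those at $a_{g(i)}$. This follows from (A4) and the injectivity of $g_\rho$ on both indices and tokens. By (A5), an overflowing index carries an odd number of $e$-tokens. Since $s\in U$, the index $a_{i_s}$ also carries an odd number.

By (A6), the two $e$-ports therefore receive different numbers of to-arrows. Through their link, each computes a bit saying whether it receives more than its partner. This names the two ports $0$ and $1$. Each $v$-node collects the bits of its ports and encodes the resulting vector in one-hot form. The readout determines which vectors occur for each $v$, and (A7) is a Boolean function of this finite information.

Every value travels a distance bounded by an absolute constant. ∎

This defines $L_0$ and proves part 2.

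**The test.** Fix a vertex $v_0$ of $K$, and let $E(v)$ be the set of edges of $K$ at $v$. For $b\in\{0,1\}$, $n\ge i_s$ and $q\ge1$, define $G_b(n,q)$ as follows.

- There are indices $a_1,\dots,a_n$ and markers $1,\dots,n$, with $M_i=[i]$. The residues and the arrows between indices are given by (A2) and (A3).
- The $e$-tokens are $(e,i,j)$ for $i\in[n]$ and $0\le j\le2q$, with $\mathrm{at}(e,i,j)=a_i$. Whenever $g_\rho(a_i)$ is defined, $g_\rho(e,i,j)=(e,g(i),j)$.
- If $i$ overflows, $(e,i,j)$ is linked to $(e,i,j+q)$ for each $j\in[q]$.
- The two linked $e$-ports are $e^0,e^1$. The token $(e,i_s,j)$ points to $e^0$ if $j\le q$, and to $e^1$ otherwise.
- The $v$-nodes are the vectors $x\in\mathbb F_2^{E(v)}$ whose sum is $b$ if $v=v_0$, and $0$ otherwise. We set $\mathrm{port}_e(x)=e^{x_e}$.

These graphs are proper and satisfy (A1)–(A6). For $b=0$, choosing all ports $e^0$ satisfies (A7). For $b=1$, (A7) fails, since summing the parity equations over all vertices of $K$ would give $0=1$.

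Given a sentence $\varphi$, expand its counting quantifiers, and let $q$ be the maximum of $1$ and its quantifier rank. Say that $\varphi$ *passes test $s$* if
$$G_0(n,q)\models\varphi\quad\text{and}\quad G_1(n,q)\not\models\varphi\qquad\text{for all }n\ge i_s.\tag{1}$$
Part 1 is immediate.

The test is decidable. For fixed $s$ and $q$, the nodes of $G_b(n,q)$ form finitely many tagged subsets of $[n]$. These subsets and the edges between them are defined by linear equations, inequalities and congruences, with $n$ as a parameter. Thus (1) translates effectively into a sentence of Presburger arithmetic, whose theory is decidable.

**Lemma 12.** *If $s\notin U$ and $\varphi$ passes test $s$, then $\varphi$ separates two $C^k$-equivalent proper graphs.*

*Proof.* Choose $n$ so that the component $C$ of $i_s$ in $\Gamma_n$ has no overflowing number. The *strand* $(e,j)$ consists of the tokens $(e,i,j)$ with $i\in C$, together with the inner nodes of their outgoing arrows. None of these tokens has a link.

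The $q+1$ strands $(e,0),\dots,(e,q)$ are pairwise nonadjacent. They are isomorphic and attached identically to the rest of the graph. Deleting one preserves all sentences of rank at most $q$: in the $q$-round Ehrenfeucht–Fraïssé game, Duplicator matches each newly visited strand with an unused one. Delete $(e,0)$ for every $e$, and call the resulting proper graph $H_b$. Then $H_0\models\varphi$ and $H_1\not\models\varphi$.

We show that Duplicator wins the bijective $k$-pebble game on $H_0,H_1$. Let the *region* $R_v$ consist of the $v$-nodes and the inner nodes of their arrows. Let $\tau_e$ exchange $e^0$ with $e^1$, and strand $(e,j)$ with strand $(e,j+q)$ for all $j\in[q]$. Let the region $R_e$ be the set of nodes it moves. All regions are disjoint, and $\tau_e$ is an automorphism of the graph with the regions $R_v$ removed.

Duplicator's bijections are specified by bits $\sigma_e$ and vectors $\sigma_v\in\mathbb F_2^{E(v)}$, where $\sigma_v$ has odd sum exactly when $v=v_0$. She applies $\tau_e^{\sigma_e}$ on $R_e$, translation by $\sigma_v$ on $R_v$, and the identity elsewhere. This preserves labels. It also preserves adjacency and nonadjacency, except between $R_v$ and $R_e$ when $\sigma_v(e)\ne\sigma_e$. Call such a pair $(v,e)$ a *defect*.

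She starts with exactly one defect. Flipping $\sigma_e$ moves it to the other end of $e$. Flipping two coordinates of $\sigma_v$ moves it to another edge at $v$. So she can move it through any region without pebbles.

Whenever she announces a bijection, she ensures that the defect is $(w,ww')$, with no pebble in $R_w$, $R_{ww'}$ or $R_{w'}$. One new pebble cannot expose this defect.

After that pebble is placed, the defect is at, or can be moved to, a vertex $u\in\{w,w'\}$ whose region has no pebble. Once Spoiler picks up a pair, at most $k-1$ pairs remain. The $k$ sets $R_{uu'}\cup R_{u'}$ with $u'\ne u$ are disjoint, so one of them has no pebble. She moves the defect to the corresponding $(u,uu')$, restoring the invariant. Proposition 1 finishes the proof. ∎

This proves part 3 and completes Proposition 5. ∎

### B.3 PROOF OF THEOREM 6

Choose $k\ge2$ at least twice the largest tuple length in $\mathcal A$. Then $\mathcal A$ is $C^k$-bounded. Indeed, from a winning position on $\mathbf u$, pebbling $\mathbf v$ one entry at a time gives a bijection between tuples that preserves winning positions. It preserves each $\gamma_i$, and hence all colors by induction on the depth.

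Let $\theta(\mathbf u,\mathbf z)$ be a quantifier-free formula in $E$ and $=$, and let $\lambda$ assign a label to each variable. Write $\#\theta^\lambda(\mathbf u)$ for the number of $\mathbf z$ such that $\theta$ holds and all variables have their assigned labels. The *variable graph* of $\theta$ joins two variables if they share an atom.

**Lemma 13.** *For each channel and each depth $L$, there is a family $\Theta_L$ of such formulas with two properties. The $L$-layer color determines, and is determined by, the numbers $\#\theta^\lambda$ for all $\theta\in\Theta_L$ and all $\lambda$. The paths in the variable graphs of $\Theta_L$ have bounded length. The family does not depend on the label set.*

*Proof.* For $L=0$, take the atomic types without labels. In each later layer, retain the previous formulas. For a combination rule, add the formulas of its arguments, with the variables substituted.

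For an aggregation rule, add all formulas
$$\gamma(\mathbf u,\mathbf v)\wedge\theta_1(\mathbf v,\mathbf z_1)\wedge\dots\wedge\theta_r(\mathbf v,\mathbf z_r),\qquad r\ge0.$$
Here the $\theta_j$ belong to the aggregated channel at the previous depth, the tuples $\mathbf z_j$ are disjoint, and all variables except $\mathbf u$ are counted. The labeled counts are the mixed moments of the multiset of count vectors of the tuples $\mathbf v$. These moments determine that finite multiset, since polynomials interpolate any function on finitely many points.

Deleting the at most $k$ variables $\mathbf u,\mathbf v$ leaves a disjoint union of subgraphs of earlier variable graphs. Path lengths are therefore bounded at each depth. ∎

Apply the lemma to the output channel. Expand each $\theta(x,\mathbf z)$ as an integer linear combination of conjunctions of its atoms. Discard unsatisfiable conjunctions and collect equivalent ones. Call those with nonzero coefficient the *terms* of $\theta$.

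The *pattern* of a term is the graph of its edge atoms on all the variables, with equated variables identified. It is rooted at $x$. Counting solutions of a term is counting rooted homomorphisms from its pattern.

**Case 1: all patterns are trees.** Patterns are minors of the variable graphs. So at each depth these trees have height at most some $l$. Their labeled homomorphism counts are determined by $\mathrm{wl}^l(x)$, by induction on the height. Since $\mathcal A$ also dominates MPNNs, the two capture the same classifiers. Proposition 2 gives the first alternative.

**Case 2: $\mathcal A$ counts the nodes.** Let $W(G)$ be $G$ with a new root $x$, which has a new label and is adjacent to every node. This is an encoding. Consider the formula stating that $x$ is the only node with the new label, is adjacent to all other nodes, and that $\psi_s$ holds after deleting $x$.

The first two conditions are determined by the number of nodes and $\mathrm{wl}^1(x)$. Given them, $\mathrm{wl}^{L_0+1}(x)$ determines the output of every $L_0$-layer simple network on the remaining graph. So $\mathcal A$ captures the formula when $s\in U$. Lemma 9 gives the second alternative.

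**Case 3: $\mathcal A$ is local and some pattern is not a tree.**

*Isolating one pattern.* Fix a formula $\theta$ with such a term. Among its terms with non-tree patterns, choose one, $t$, that implies no other. Let $F$ be its pattern and $c\ne0$ its coefficient.

Assign pairwise disjoint nonempty sets of labels, called *classes*, to the vertices of $F$. A graph is *$F$-partitioned* if every node belongs to a class and every edge joins classes adjacent in $F$. Sum $\#\theta^\lambda$ over all $\lambda$ that put each variable in the class of its vertex of $F$. Call this sum $N(G,x)$.

On an $F$-partitioned graph, a term can contribute to $N$ only if all its equalities and edges hold in $F$, that is, only if $t$ implies it. Hence on these graphs
$$N(G,x)=c\cdot\hom(F,G,x)+\text{a linear combination of rooted tree counts},\tag{2}$$
where all homomorphisms preserve classes and roots.

The graph $F$ is connected. Otherwise the first summand in (2) would differ between $G=F$ and $G=F\sqcup F$. The tree counts would agree, and so would $N$ by locality, a contradiction. Thus $F$ has a cycle.

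Write this cycle as $d_0d_1\cdots d_{\ell-1}$, where $d_0$ is a vertex of the cycle nearest to the root. If $\ell=3$, put $d_3=d_0$. Choose a spanning tree $T$ of $F$ that contains a shortest path from the root to $d_0$ and every edge of the cycle except $d_2d_3$. Its paths from the root to $d_0$ and to $d_3$ avoid $d_1$ and $d_2$.

Take the two sides of $\Lambda_k$ as the classes of $d_1$ and $d_2$. Give each other vertex one new label.

*The encoding.* For a proper graph $G$, form $W(G)$ from $F$ by replacing $d_1,d_2$ with the two sides of $G$. Replace the edge $d_1d_2$ by the edges of $G$, and every other edge by complete adjacency between the corresponding sets.

This adds a fixed number of nodes, whose adjacency to $G$ depends only on labels. Quantification over them can be eliminated by finite case distinctions, and Duplicator can fix them pointwise. So $W$ is an encoding.

*The formula.* Let $D$ exceed the number of variables of $\theta$ plus the locality radius of $N$. For an arbitrary rooted graph, consider this condition:

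- **(F1)** The root $x$ is in the class of the root of $F$. Each node within distance $D$ of $x$ belongs to a class and has neighbors only in classes adjacent to its own in $F$. It has at least one neighbor in each such class, and exactly one in each such class other than $d_1,d_2$.

Under (F1), following the paths of $T$ from $x$ determines unique nodes $h$ and $h'$ in classes $d_0$ and $d_3$. Let $Y$ be the set of neighbors of $h$ in class $d_1$. Let $Z$ be the set of neighbors of $h'$ in class $d_2$. Add three more conditions:

- **(F2)** Every class-preserving homomorphism from $T$ rooted at $x$ is a homomorphism from $F$.
- **(F3)** Every neighbor in class $d_1$ of a node of $Z$ lies in $Y$.
- **(F4)** The graph induced on $Y\cup Z$ satisfies $\psi_s$.

Their conjunction is first-order. In $W(G)$, conditions (F1)–(F3) hold and $Y\cup Z$ induces $G$. By Lemma 9, it remains to show that $\mathcal A$ captures the conjunction when $s\in U$.

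Condition (F1) is determined by $\mathrm{wl}^{D+1}(x)$. When it holds, the radius-$D$ ball is $F$-partitioned. Applying (2) to this ball and using locality shows that $\mathcal A$ determines $\hom(F,\cdot,x)$. Condition (F2) says that this number equals the tree count $\hom(T,\cdot,x)$, so it is determined too.

Assume (F1) and (F2). Let $y\in Y$, and let $z$ be a neighbor of $y$ in class $d_2$. By (F1), there is a homomorphism from $T$ sending $d_0,d_1,d_2,d_3$ to $h,y,z,h'$. By (F2), $z$ is adjacent to $h'$, so $z\in Z$. Consequently (F3) is equivalent to
$$\sum_{y\in Y}\deg_{d_2}(y)=\sum_{z\in Z}\deg_{d_1}(z),$$
where $\deg_d$ counts neighbors in class $d$. Both sums are determined by an MPNN color of $x$.

Finally, assume (F1)–(F3). No edge between classes $d_1$ and $d_2$ leaves $Y\cup Z$. An MPNN can therefore run the network of Proposition 5(2) along these edges, sum its final features at $h$ and $h'$, and pass the sums to $x$. This decides (F4). Lemma 9 gives the second alternative.

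The three cases cover all possibilities, and the two alternatives exclude each other. ∎

### B.4 PROOF OF COROLLARY 7

For part 1, both models are $C^2$-bounded. Let $W$ erase the labels after attaching $j+1$ leaves to each node with the $j$-th label of $\Lambda_2$. This is an encoding. Formulas translate by quantifying over finitely many copies of each node, and Duplicator treats a pebble on a leaf as a pebble on its neighbor.

To decode an arbitrary unlabeled graph, keep the nodes with between $2$ and $|\Lambda_2|+1$ neighbors of degree one, and label them accordingly. The decoding is first-order and takes two MPNN layers. Hence, for $s\in U$, both models capture the sentence saying that the decoded graph satisfies $\psi_s$. Lemma 9 applies at the graph level.

For node-level ACR-GNNs, view this sentence as a node classifier, and replace each $\varphi(x)$ of a proposed logic by $\exists x\,\varphi(x)$. The proof of Lemma 9 then applies unchanged.

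For part 2, an effective complete logic $\Phi$ for a pair-level architecture gives one for its diagonal, namely $\{\varphi(x,x)\mid\varphi\in\Phi\}$. To see completeness, apply $\Phi$ to $\psi(x)\wedge x=y$. So it suffices to consider node-level outputs and diagonals, all of which dominate MPNNs. The diagonals of NBFNet and Local 2-GNN are local and detect triangles through $x$. The other models count the nodes. Each thus separates a node of a 3-cycle from a node of a 6-cycle, which MPNNs cannot do. Theorem 6 applies. ∎

### B.5 PROOF OF COROLLARY 8

The architecture is local and dominates MPNNs. It separates the root of $F$ from its lift in a finite cover of girth greater than $|V(F)|$, because that cover contains no copy of $F$. These two nodes have the same MPNN colors. So the first alternative of Theorem 6 fails, and the second holds. ∎
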